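# APPROXIMATING THE COORDINATION–STABILITY FRONTIER ON EVERY GRAPH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A lottery that promises each person a selection probability may still choose how the selections depend on one another. Dependence keeps related people together, but it inflates the variance of totals. The best balance over all joint distributions was previously estimated on cycles. We approximate it in polynomial time on every weighted graph.

Suppose that some distribution inflates the variance of every linear aggregate by at most $\kappa\ge2$. For fixed $\varepsilon>0$, we construct one with the same marginals, inflation at most $(1+\varepsilon)\kappa$, and Bernstein tails. Its total disagreement is larger by a factor $O(\sqrt{\log\kappa})$ if the marginals are bounded away from zero and one, and by $O(\log\kappa)$ for arbitrary marginals. Neither factor depends on the batch size $n$. For the weaker stability criterion based on bounded aggregates, we lose a factor two in stability, and $n$ replaces $\kappa$.

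The main step is to denoise a covariance matrix before Gaussian rounding. The square-root bound holds for all pairs simultaneously, and in that form it is optimal for Gaussian designs. Total disagreement cannot be replaced by its excess over the marginal floor: on some bounded-degree graphs, zero excess is compatible with constant inflation, but Bernstein tails then require a parameter $\Omega(n/\log n)$.

## 1 INTRODUCTION

Fair classifiers, school lotteries and network experiments all begin by prescribing a probability $p_i$ of acting on each individual $i$ (Hardt et al., 2016; Ashlagi & Shi, 2014; Thiyageswaran et al., 2026). Running such a policy requires a joint distribution of the decisions $Z_1,\dots,Z_n$. Two goals compete in its choice. Individuals joined in a *coordination graph* should seldom receive different decisions. Totals such as a group's action count should stay near their expectations.

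Anonymous (2027) formalized this competition as a frontier over all distributions with the prescribed marginals. That paper determines the frontier on cycles up to constants, at zero excess and for two particular placements of the probabilities. For general graphs it offers a one-sided test and two constructions with Bernstein tails: bounded blocks and Gaussian rounding. It leaves open whether its blocks reach the frontier. Its Gaussian bound loses a square root: at $p_i=1/2$, an attainable disagreement $d$ yields the guarantee $\sqrt d$.

We aim for a guarantee linear in $d$, on every graph and against every competing distribution. The difficulty is that a competitor need not have blocks, local dependence or exponential tails. Only its second moments are constrained.

We make three contributions.

1. **The frontier (Section 3).** A semidefinite program approximates the least total disagreement under a variance cap $\kappa$, once the cap is relaxed by a fixed factor $1+\varepsilon$. The loss is $O(\sqrt{\log 4\kappa})$ for marginals bounded away from zero and one, and $O(\log4\kappa)$ always. The case $\kappa=n/2$ recovers the balanced-cut guarantee of Arora et al. (2009), which our proof does not use.
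2. **Implementations (Section 4).** The guarantee is attained in polynomial time, with exact marginals and Bernstein tails. An exact number of places can then be imposed, at a factor four in bounded-aggregate stability and an additive cost in disagreement.
3. **Limits (Section 5).** Our pairwise bound has the optimal order among Gaussian designs. Also, every block or Gaussian design can miss the frontier at small excess by a factor $\Omega(n/\log n)$. This answers the open question negatively and explains why our guarantees use total disagreement.

## 2 Implementations, caps and certificates

We follow the setting of Anonymous (2027). Let $V=\{1,\dots,n\}$ and $\mathbf p\in(0,1)^n$. An *implementation* $P$ is a distribution of $Z\in\{0,1\}^n$ with mean $\mathbf p$. Put
$$v_i=p_i(1-p_i),\qquad v_{ij}=\min\{v_i,v_j\},\qquad v_{\min}=\min_iv_i,\qquad s^2=\sum_iv_i.$$
The graph $G=(V,E,w)$ has positive edge weights with total $W>0$. Logarithms are natural.

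**Definition 1 (Disagreement and excess).** For any pair let $\delta_{ij}(P)=\mathbb P(Z_i\ne Z_j)$ and $e_{ij}(P)=\delta_{ij}(P)-|p_i-p_j|$. The weighted edge averages of $\delta_{ij}$, $|p_i-p_j|$ and $e_{ij}$ are the *disagreement* $d_G(P)$, the *floor* $b_G$ and the *excess* $e_G(P)$.

If $p_i\le p_j$, then $e_{ij}=2\mathbb P(Z_i=1,Z_j=0)$. Individuals with $p_i\in\{0,1\}$ contribute neither excess nor variance, so we omit them.

**Definition 2 (Stability and caps).** Let $T_a=\sum_ia_i(Z_i-p_i)$ and
$$\Lambda(P)=s^{-2}\max_{\|a\|_\infty\le1}\operatorname{Var}(T_a).$$
We say that $P$ *has cap* $\kappa$ if $\operatorname{Var}(T_a)\le\kappa\sum_ia_i^2v_i$ for all $a\in\mathbb R^n$.

A cap $\kappa$ implies $\Lambda(P)\le\kappa$. Both constructions of Anonymous (2027) provide such a cap. It is also the operator-norm robustness measure of experimental design (Harshaw et al., 2024).

**Definition 3 (Frontiers).** With minima over all implementations,
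$$D(\kappa)=\min\{d_G(P):P\text{ has cap }\kappa\},\qquad K(e)=\min\{\Lambda(P):e_G(P)\le e\}.$$

The function $K$ is the frontier of Anonymous (2027). Our constructions satisfy a condition stronger than a variance bound.

**Definition 4 (Certificate).** An implementation is *certified at* $(\kappa_1,\dots,\kappa_n)$ if, for all nonnegative functions $f_i$,
$$\mathbb E\prod_if_i(Z_i)\le\prod_i\big(\mathbb Ef_i(Z_i)^{\kappa_i}\big)^{1/\kappa_i}.\tag{1}$$
It is *certified at* $\kappa$ if this holds with every $\kappa_i=\kappa$.

With $S=\sum_i\kappa_ia_i^2v_i$ and $M=\max_i\kappa_i|a_i|$, a certificate gives, for $u>0$,
$$\operatorname{Var}(T_a)\le S,\qquad \mathbb P(|T_a|\ge u)\le2\exp\left\{-\frac{u^2}{2(S+Mu/3)}\right\}.\tag{2}$$
The right side of (1) depends only on $\mathbf p$, so mixing implementations preserves a common certificate.

A *Gaussian design* $P_Q$ draws $H\sim N(0,Q)$ for a correlation matrix $Q$ and sets $Z_i=\mathbb I\{H_i\le\Phi^{-1}(p_i)\}$, where $\Phi$ is the standard normal distribution function. It is certified at $(\kappa_i)$ whenever $Q\preceq\operatorname{diag}(\kappa_i)$ (Appendix A). A *block design* is the special case in which $Q_{ij}$ is one within the blocks of a partition and zero between them.

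## 3 What determines the frontier on an arbitrary graph

We first define two computable scores. We then state the rounding theorem behind their guarantees and the geometric lemma that drives it.

### 3.1 Semidefinite scores

For a symmetric matrix $C$, put $\delta_{ij}(C)=p_i+p_j-2p_ip_j-2C_{ij}$, and let $d_G(C)$ be its weighted edge average. For $C=\operatorname{Cov}(Z)$ these agree with Definition 1.

**Definition 5 (Admissible covariance).** A matrix $C\succeq0$ is *admissible* if, for all $i,j,l$,
$$C_{ii}=v_i,\qquad |p_i-p_j|\le\delta_{ij}(C),\qquad |C_{il}-C_{jl}|\le\delta_{ij}(C).\tag{3}$$

The covariance of every implementation is admissible, because $C_{il}-C_{jl}=\mathbb E[(Z_i-Z_j)(Z_l-p_l)]$. The constraints (3) are linear. Minimizing over admissible $C$ therefore gives two semidefinite programs, in the second of which the $\kappa_i$ are also variables:
$$\widehat D(\kappa)=\min\{d_G(C):C\preceq\kappa\operatorname{diag}(v_i)\},\tag{4}$$
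$$\widehat K(e)=\min\Big\{s^{-2}\sum_i\kappa_iv_i:\ C\preceq\operatorname{diag}(\kappa_iv_i),\ d_G(C)\le b_G+e\Big\}.\tag{5}$$
Define the loss factor
$$\alpha(\kappa,\varepsilon)=\min\left\{300\sqrt{\frac{\log(4\kappa)\log(1/v_{\min})}{\varepsilon}},\ \frac{60\log(4\kappa)}{\varepsilon}\right\}.$$
Running-time statements use the usual idealization that semidefinite programs are solved exactly and real random variables can be drawn.

**Theorem 1 (The scores approximate the frontiers).** *Let $G$ be any weighted graph and let $\mathbf p\in(0,1)^n$.*

*(a) For $\kappa\ge1$ and $0<\varepsilon\le1$, one can construct and sample in polynomial time an implementation $P$, certified at $(1+\varepsilon)\kappa$, with*
$$d_G(P)\le\big(1+\alpha(\kappa,\varepsilon)\big)\widehat D(\kappa)\le\big(1+\alpha(\kappa,\varepsilon)\big)D(\kappa).$$

*(b) For $e\ge0$, one can construct and sample in polynomial time an implementation $P$ with*
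$$\Lambda(P)\le\tfrac{11}{9}\widehat K(e)\le2K(e),\qquad e_G(P)\le\alpha(10n,\tfrac1{10})\,(b_G+e).$$

The scores give a two-sided test. No implementation with cap $\kappa$ has disagreement below $\widehat D(\kappa)$, and a slightly larger cap comes within the factor $1+\alpha$ of that value. For a fixed cap and fixed $\varepsilon$, this factor is bounded uniformly over graphs, batch sizes and marginals.

### 3.2 Rounding all pairs at once

Once the covariance is chosen, the graph plays no further role.

**Theorem 2 (Pairwise rounding).** *Let $C$ be admissible with $C\preceq\operatorname{diag}(\kappa_iv_i)$. Put $\kappa=\max_i\kappa_i$ and let $0<\varepsilon\le1$.*

*(a) There is a Gaussian design with $Q\preceq(1+\varepsilon)\operatorname{diag}(\kappa_i)$ such that, for all $i,j$,*
$$e_{ij}(P_Q)\le300\sqrt{\frac{\log(4\kappa)\log(1/v_{ij})}{\varepsilon}}\ \delta_{ij}(C).$$

*(b) There is a mixture $P$ of block designs, certified at $((1+\varepsilon)\kappa_i)$, such that, for all $i,j$,*
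$$e_{ij}(P)\le\frac{60\log(4\kappa)}{\varepsilon}\ \delta_{ij}(C).$$

*Both can be constructed from $C$ and sampled in polynomial time.*

In particular, any implementation with a variance cap can be exchanged for one with exponential tails and almost the same cap, at a controlled cost to each pair.

### 3.3 Denoising a correlation matrix

Write the correlation matrix $R$ of $C$ as the Gram matrix of unit vectors $u_i$. At $p_i=1/2$ we have $\|u_i-u_j\|=2\sqrt{\delta_{ij}}$, and Gaussian rounding pays for this distance. That is the origin of the square-root loss. By (3), however, $u_i-u_j$ has inner product only $O(\delta_{ij})$ with each $u_l$. The next lemma converts these small inner products into a small distance.

**Lemma 3 (Denoising).** *Let $R\preceq\operatorname{diag}(\kappa_i)$ be any correlation matrix, $\kappa=\max_i\kappa_i$ and $0<\varepsilon\le1$. Put*
$$N_i=\{l:R_{il}>1/2\},\qquad \rho_{ij}=\max_{l\in N_i\cup N_j}|R_{il}-R_{jl}|.$$
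*There is a correlation matrix $Q$ with*
$$Q\preceq(1+\varepsilon)\operatorname{diag}(\kappa_i),\qquad 2-2Q_{ij}\le\frac{400\log(4\kappa)}{\varepsilon}\,\rho_{ij}^2\quad\text{for all }i,j.\tag{6}$$

To build $Q$, observe $Lu_i$ in standard Gaussian noise, with $L$ of order $\sqrt{\log(4\kappa)/\varepsilon}$. Estimate $u_i$ by its posterior mean among nearby vectors, and average that estimate over the noise. The result $y_i$ has three properties.

- It is close to $u_i$, because the cap leaves at most $4\kappa$ candidates.
- The cap is nearly preserved, because posterior resampling preserves the prior.
- The distance $\|y_i-y_j\|$ is $O(L\rho_{ij})$, by Gaussian integration by parts.

Appendix B.1 gives the proof.

## 4 Implementations with explicit guarantees

Both designs start from a solution $C$ of (4) or (5) and the matrix $R_{ij}=C_{ij}/\sqrt{v_iv_j}$.

**Denoised Gaussian design.** Compute the numbers $\rho_{ij}$. The conditions (6) are then a semidefinite feasibility problem in $Q$, and Lemma 3 says that it has a solution. Find one and draw from $P_Q$.

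**Random blocks.** Draw $\tau$ uniformly from $[1-\varepsilon/4,1]$ and an independent uniform ordering of $V$. Assign $i$ to the first $l$ with $R_{il}\ge\tau$. Vertices assigned to the same $l$ form a block. This is the partition scheme of Calinescu et al. (2005), applied to correlations. Its guarantee does not deteriorate when actions are rare.

**A fixed number of places.** Either design can be corrected to select an exact number of people.

**Proposition 4 (Exact capacity).** *Suppose that $k=\sum_ip_i$ is an integer, and let $w_{\max}$ be the largest weighted degree. Every implementation $P$ can be converted into an implementation $P'$ that always selects exactly $k$ people, with*
$$\Lambda(P')\le4\Lambda(P),\qquad d_G(P')\le d_G(P)+\frac{w_{\max}}{W}\,s\sqrt{\Lambda(P)}.$$
*For $\|a\|_\infty\le1$, we have $P'(|T_a|\ge2u)\le P(|T_a|\ge u)+P(|T_{\mathbf 1}|\ge u)$. One draw of $P'$ uses at most $2n+1$ draws of $P$ in expectation.*

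When all weighted degrees are equal, the added disagreement is at most $\sqrt{\Lambda(P)/n}$.

## 5 Limits of the guarantees

### 5.1 The square root of the logarithm

Both logarithms in Theorem 2(a) are needed.

**Theorem 5 (The pairwise bound is sharp for Gaussian designs).** *Let $m\ge2$ and $\kappa=2^{m-2}$. On the cube $\{0,1\}^m$, give every vertex the same probability $p\in[\exp(-m),1/2]$, and put $v=p(1-p)$. There is an implementation $P$ with cap $\kappa$ such that every correlation matrix $Q\preceq2\kappa I$ has an edge $ij$ with*
$$e_{ij}(P_Q)\ge\tfrac1{50}\sqrt{\log(4\kappa)\log(1/v)}\ \delta_{ij}(P)>0.$$

This theorem concerns the worst edge. For the edge average, a recent integrality gap shows that our analysis of the score is nearly tight.

**Proposition 6 (Gap of the score).** *The sparsest-cut instances of OpenAI (2026), with all $p_i=1/2$ and $\kappa=0.9n$, satisfy*
$$D(1.1\kappa)\ge\frac{c\sqrt{\log\kappa}}{(\log\log\kappa)^3}\,\widehat D(\kappa)$$
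*along a sequence $n\to\infty$, for an absolute constant $c>0$.*

Other algorithms face a known barrier. Take $n$ even, $p_i=1/2$, $\kappa=n/2$ and $\varepsilon=1/2$. A minimum bisection defines a two-block design with cap $\kappa$. Theorem 1(a) then returns a random cut whose expected weight is $O(\sqrt{\log n})$ times that of the bisection. Its selected fraction $\sigma$ has $\mathbb E\sigma(1-\sigma)\ge1/16$, so with probability at least $1/8$ both sides have at least $n/32$ vertices. A polynomial-time factor $o(\sqrt{\log\kappa})$ would thus improve the balanced-cut guarantee of Arora et al. (2009).

### 5.2 The floor cannot be dropped

Theorem 1 bounds the new excess by a multiple of $b_G+e$. For implementations with exponential tails, $e$ alone does not suffice.

**Theorem 7 (Small excess can force heavy tails).** *There are a constant $c>0$ and arbitrarily large unit-weight graphs of uniformly bounded degree, with $p_i\in\{1/4,1/2\}$, on which the following hold.*

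*(a) Some zero-excess implementation has cap $O(1)$. Hence $K(0)=O(1)$.*

*(b) Every implementation with $e_G\le1/50$ has a vector $a\in\{-1,0,1\}^n$ with $\mathbb P(|T_a|\ge cn)\ge c/n$. If it is certified at $\kappa$, then $\kappa=\Omega(n/\log n)$.*

*(c) Every Gaussian design with $e_G\le1/100$, and so every such block design, has $\Lambda=\Omega(n/\log n)$.*

On these graphs, the order $1/n$ supplied by Chebyshev's inequality is the best tail guarantee available at small excess.

## 6 Related work

The frontier, the bound (2) for block and Gaussian designs, and the general-graph question come from Anonymous (2027). Wu et al. (2022) study a related trade-off for hashed thresholds. Thiyageswaran et al. (2026) combine covariance optimization with Gaussian rounding, and point to the square-root analysis of Raghavendra & Tan (2012) as a route to guarantees. Hutchcroft et al. (2026) replace local coordination rules by leader rules. Their competitors are functions of nearby independent inputs, while ours need only satisfy a variance cap.

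The closest work to Lemma 3 is the structure theorem of Arora et al. (2009) and the embeddings built on it (Chawla et al., 2008; Arora et al., 2008). Chang et al. (2024) replace $\log n$ in that theory by the logarithm of a local growth ratio, which parallels our $\log\kappa$. Those results keep distant points a constant distance apart. That alone does not control stability, since a correlation of $0.01$ between all pairs already forces a cap of order $n$. Lemma 3 preserves the cap within $1+\varepsilon$, and its proof needs no chaining.

Thresholding an embedding at a rare Gaussian level appears in Chlamtac et al. (2006). Related methods give $O(\sqrt{\log n\log k})$ bicriteria approximations for partitions into $k$ parts (Krauthgamer et al., 2009; Bansal et al., 2011). Their benchmark is the best partition, whereas ours is the best joint distribution.

Several ingredients are classical. Reversibility of posterior resampling is familiar from data augmentation (Liu et al., 1994). Proposition 4 adapts the two-point decomposition of a centered distribution (Hall, 1968). Theorem 5 uses the cube inequality of Enflo (1969). Theorem 7 uses the Fourier analysis of linearity testing (Bellare et al., 1996), with randomly sparsified tests in the spirit of Goldreich & Sudan (2006).

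## 7 Conclusion

On every graph, admissible covariances describe the frontier in total disagreement, up to a small relaxation of the cap and a factor at most logarithmic in it. For marginals bounded away from zero and one, denoising reduces that factor to its square root.

Our constants are large, and we make no empirical claim. The bound for $\Lambda$ depends on $n$, and exact capacity has an additive cost. We do not determine the optimal loss in *average* disagreement among all certified implementations.

## AI USE STATEMENT

This paper was written by an AI system. The proofs have not been formally verified.

## GUIDE TO THE APPENDIX

| Main text | Statement | Appendix |
|---|---|---|
| Section 2 | Certificates and standard estimates | A |
| Section 3 | Lemma 3, Theorem 2, Theorem 1 | B.1–B.3 |
| Section 4 | Proposition 4 | C |
| Section 5 | Theorem 5, Proposition 6, Theorem 7 | D.1–D.3 |

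## A FACTS FROM SECTION 2 AND STANDARD ESTIMATES

**Certificates.** Let $H\sim N(0,Q)$, where $Q\preceq\operatorname{diag}(\kappa_i)$ is a possibly singular correlation matrix. Chen et al. (2015, Theorem 1(i)) prove (1) with $H_i$ in place of $Z_i$. This certifies $P_Q$.

To obtain (2), take $f_i(z)=\exp\{ta_i(z-p_i)\}$ in (1). The scalar Bernstein bound is
$$\log\mathbb E\exp\{\lambda(Z_i-p_i)\}\le\frac{\lambda^2v_i}{2(1-|\lambda|/3)},\qquad|\lambda|<3.$$
At $\lambda=\kappa_ita_i$ it gives $\log\mathbb E\exp(tT_a)\le t^2S/\{2(1-|t|M/3)\}$ for $|t|M<3$. Letting $t\to0$ gives the variance bound, and Chernoff's method gives the tail.

**Gaussian thresholds.** Let $H,H'$ be jointly Gaussian standard normals with correlation $\cos\theta$, where $\theta\in[0,\pi]$. Integrating the identity of Plackett (1954) gives
$$\mathbb P(H\le t<H')=\frac1{2\pi}\int_0^\theta\exp\Big\{-\frac{t^2}{1+\cos x}\Big\}\,dx\le\frac{\theta}{2\pi}\exp(-t^2/2).\tag{7}$$
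For $t\ge0$, put $q=1-\Phi(t)$ and $v=q(1-q)$. The standard Mills-ratio bounds give
$$q(1+t)\le\exp(-t^2/2)\le\sqrt{2\pi}\,q(1+t).$$
These imply $t^2/2\le\log(1/q)\le(1+t)^2$. Since $v\le q\le2v$ and $v\le1/4$,
$$q\sqrt{\log(1/q)}\le\exp(-t^2/2)\le12v\sqrt{\log(1/v)}.\tag{8}$$

**Diagonal domination.** For $C\succeq0$, the theorem of Nesterov (1998), with semidefinite duality, states that
$$\min\Big\{\sum_i\lambda_i:\operatorname{diag}(\lambda_i)\succeq C\Big\}\le\frac\pi2\max_{a\in\{-1,1\}^n}a^\top Ca.\tag{9}$$

## B PROOFS FOR SECTION 3

### B.1 Proof of Lemma 3

Choose unit vectors $u_i\in\mathbb R^n$ with Gram matrix $R$. Put $\mu_i=1/\kappa_i$, which lies in $[1/\kappa,1]$. The hypothesis is equivalent to $\sum_l\mu_lu_lu_l^\top\preceq I$. Testing this on $u_i$ gives
$$\sum_l\mu_lR_{il}^2\le1,\qquad\text{and hence}\qquad|N_i|\le4\kappa.\tag{10}$$

**Construction.** Set
$$A=8\kappa^{3/2},\qquad L^2=\frac{64\log A}{\varepsilon}=\frac{96\log(4\kappa)}{\varepsilon}.$$
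Then $L>11$, and $xA^{-x}\le1/A$ for $x\ge1$. Let $\varphi_l$ be the density of $N(Lu_l,I)$. Completing the square gives
$$\beta_{il}:=\int\sqrt{\varphi_i\varphi_l}=\exp\{-L^2(1-R_{il})/4\}=A^{-16(1-R_{il})/\varepsilon}.$$
For a nonzero *cutoff* $c\in[0,1]^n$ and a *center* $k\in V$, define
$$f_c=\sum_lc_l^2\mu_l\varphi_l,\qquad q^c_l=\frac{c_l^2\mu_l\varphi_l}{f_c},\qquad Y(c,k)=\int\Big(\sum_lq^c_lu_l\Big)\varphi_k.$$
If $c_k=1$ and $l\ne k$, then $f_c\ge2c_l\sqrt{\mu_l\varphi_l\mu_k\varphi_k}$. Therefore
$$\int\frac{c_l\mu_l\varphi_l}{f_c}\,\varphi_k\le\frac12\sqrt{\frac{\mu_l}{\mu_k}}\,\beta_{kl}.\tag{11}$$

Vertex $i$ uses the cutoff $c^i_l=\min\{1,\max\{0,4R_{il}-2\}\}$. It vanishes outside $N_i$ and equals one when $R_{il}\ge3/4$. Put
$$M_{il}=\int q^{c^i}_l\varphi_i,\qquad y_i=Y(c^i,i)=\sum_lM_{il}u_l.$$
Row $i$ of $M$ is a probability vector supported on $N_i$. By (11), $M_{il}\le\sqrt{\mu_l/\mu_i}\,\beta_{il}$ for $l\ne i$. We let $Q$ be the Gram matrix of the vectors $z_i=y_i/\|y_i\|$.

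**Step 1: the vectors stay long.** We have $1-\langle y_i,u_i\rangle=\sum_lM_{il}(1-R_{il})$. The terms with $1-R_{il}\le\varepsilon/16$ contribute at most $\varepsilon/16$ in total. For any other $l\in N_i$, put $x=16(1-R_{il})/\varepsilon>1$. Its term is at most
$$\sqrt\kappa\,\frac{\varepsilon}{16}\,xA^{-x}\le\frac{\sqrt\kappa\,\varepsilon}{16A}.$$
There are at most $4\kappa$ such terms, so
$$\|y_i\|\ge\langle y_i,u_i\rangle\ge1-\frac{3\varepsilon}{32}.\tag{12}$$

**Step 2: the cap is preserved.** Fix $l$ and let $B=\{i:R_{il}\ge15/16\}$. For $i,k\in B$, the triangle inequality gives $\|u_i-u_k\|^2\le1/2$. Hence $R_{ik}\ge3/4$ and $c^i_k=1$. It follows that
$$\sum_{i\in B}\mu_iM_{il}\le\int\frac{\sum_{i\in B}\mu_i\varphi_i}{\sum_{k\in B}\mu_k\varphi_k}\,\mu_l\varphi_l=\mu_l.$$
If $i\notin B$ and $M_{il}>0$, then $i\in N_l$ and $\beta_{il}\le A^{-1/\varepsilon}\le\varepsilon/A$. For these at most $4\kappa$ indices,
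$$\mu_iM_{il}\le\sqrt{\mu_i\mu_l}\,\beta_{il}\le\mu_l\sqrt\kappa\,\varepsilon/A.$$
Thus $\sum_i\mu_iM_{il}\le(1+\varepsilon/2)\mu_l$. By Jensen's inequality, every vector $h$ satisfies
$$\sum_i\mu_i\langle y_i,h\rangle^2\le\sum_{i,l}\mu_iM_{il}\langle u_l,h\rangle^2\le(1+\varepsilon/2)\|h\|^2.$$
Together with (12), this yields
$$\sum_i\mu_iz_iz_i^\top\preceq\frac{1+\varepsilon/2}{1-3\varepsilon/16}\,I\preceq(1+\varepsilon)I,$$
which is the first condition in (6).

**Step 3: distances become small.** Fix $i,j$ and write $\rho=\rho_{ij}$. Since $4L^2\le400\log(4\kappa)/\varepsilon$, it suffices to prove $\|z_i-z_j\|\le2L\rho$. This is immediate if $\rho>1/8$, so assume $\rho\le1/8$.

First change the center while keeping the cutoff $c^i$. For $k\in\{i,j\}$ define
$$F_k(g)=\frac1L\log\sum_{l\in N_i}(c^i_l)^2\mu_l\exp\{L\langle g,u_l\rangle+L^2R_{kl}\}.$$
The definition of $\rho$ gives $|F_i(g)-F_j(g)|\le L\rho$ for all $g$. Because the $u_l$ have equal length,
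$$\nabla F_k(g)=\sum_lq_l^{c^i}(Lu_k+g)\,u_l.$$
For $g\sim N(0,I)$, integration by parts gives $Y(c^i,k)=\mathbb E\nabla F_k(g)=\mathbb E[gF_k(g)]$. So for every unit vector $h$,
$$\langle Y(c^i,i)-Y(c^i,j),h\rangle=\mathbb E\big[\langle g,h\rangle\big(F_i(g)-F_j(g)\big)\big]\le L\rho.\tag{13}$$

Next keep the center $j$ and move $c$ linearly from $c^i$ to $c^j$. Since $1-R_{ij}\le\rho\le1/8$, we have $c_j=1$ throughout. A coordinate $l$ changes only if $l\in N_i\cup N_j$ and $\min\{R_{il},R_{jl}\}<3/4$. In that case $R_{jl}<7/8$, so $\beta_{jl}\le1/A$, and the coordinate changes by at most $4\rho$. Differentiation gives
$$\frac{\partial}{\partial c_l}\sum_kq_k^cu_k=\frac{2c_l\mu_l\varphi_l}{f_c}\Big(u_l-\sum_kq^c_ku_k\Big).$$
The last factor has norm at most two. By (11), $\|\partial Y(c,j)/\partial c_l\|\le2\sqrt\kappa/A$. Summing over at most $8\kappa$ coordinates,
$$\|Y(c^i,j)-Y(c^j,j)\|\le8\kappa\cdot4\rho\cdot\frac{2\sqrt\kappa}{A}=8\rho.\tag{14}$$

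Finally, $\|y_i-y_j\|^2=(\|y_i\|-\|y_j\|)^2+\|y_i\|\|y_j\|\|z_i-z_j\|^2$. Hence (12)–(14) give
$$\|z_i-z_j\|\le\tfrac{32}{29}(L+8)\rho\le2L\rho.\qquad\square$$

### B.2 Proof of Theorem 2

Let $R_{ij}=C_{ij}/\sqrt{v_iv_j}$, so that $R\preceq\operatorname{diag}(\kappa_i)$. Write $\delta_{ij}=\delta_{ij}(C)$. We first show that
$$\rho_{ij}\le\frac{5\delta_{ij}}{2v_{ij}}.\tag{15}$$
The second constraint in (3) gives
$$C_{kl}\le\min\{p_k,p_l\}\big(1-\max\{p_k,p_l\}\big)\le v_{kl}.$$
Thus $l\in N_k$ implies $v_l\ge v_k/4$. Assume $v_i\le v_j$ and take $l\in N_i\cup N_j$, so that $v_l\ge v_i/4$. Then
$$R_{il}-R_{jl}=\frac{C_{il}-C_{jl}}{\sqrt{v_iv_l}}+R_{jl}\Big(\sqrt{v_j/v_i}-1\Big).$$
In absolute value, the first term is at most $2\delta_{ij}/v_i$ and the second at most $(v_j-v_i)/(2v_i)$. Since $v_j-v_i\le|p_j-p_i|\le\delta_{ij}$, this proves (15).

**Part (a).** Take any $Q$ satisfying (6), and let $\theta=\arccos Q_{ij}\le\frac\pi2\sqrt{2-2Q_{ij}}$. Label the pair so that $p_i\le p_j$, and put $t_k=\Phi^{-1}(p_k)$. For either $t\in\{t_i,t_j\}$,
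$$e_{ij}(P_Q)=2\mathbb P(H_i\le t_i,H_j>t_j)\le2\mathbb P(H_i\le t<H_j).$$
Choose the threshold of the vertex with smaller variance. By (7) and (8),
$$e_{ij}(P_Q)\le6v_{ij}\sqrt{\log(1/v_{ij})}\,\sqrt{2-2Q_{ij}}.$$
Now (6) and (15) give the claim, with constant $6\cdot20\cdot\frac52=300$.

**Part (b).** Use the random blocks of Section 4. Applying (10) at the center of a block $B$ gives $\sum_{i\in B}\mu_i\le(1-\varepsilon/4)^{-2}\le1+\varepsilon$. By Cauchy–Schwarz,
$$\Big(\sum_{i\in B}a_i\Big)^2\le(1+\varepsilon)\sum_{i\in B}\kappa_ia_i^2.$$
So every realized block design has the required certificate, and so does the mixture.

Fix $i,j$ and list $N_i\cup N_j$ in decreasing order of $\max\{R_{il},R_{jl}\}$. Call $l$ *eligible* if this maximum is at least $\tau$. The pair is separated only if the first eligible vertex in the random order has $\min\{R_{il},R_{jl}\}<\tau$.

For the $r$th listed vertex to play this role, $\tau$ must lie in an interval of length at most $\rho_{ij}$. That vertex must also precede the $r-1$ earlier listed vertices, all of which are then eligible. The separation probability is therefore at most
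$$\frac{4\rho_{ij}}{\varepsilon}\sum_{r\le8\kappa}\frac1r\le\frac{12\rho_{ij}\log(4\kappa)}{\varepsilon}.$$
A pair in one block has zero excess. A separated pair is independent and has excess at most $2v_{ij}$. With (15), this gives the constant $60$.

The procedures in Section 4 run in polynomial time. $\square$

### B.3 Proof of Theorem 1

**Part (a).** Covariances of implementations are admissible, so $\widehat D(\kappa)\le D(\kappa)$. Take an optimizer of (4) and apply the part of Theorem 2 that attains the minimum defining $\alpha$. Averaging over edges gives $e_G(P)\le\alpha(\kappa,\varepsilon)\widehat D(\kappa)$. By (3), $b_G\le\widehat D(\kappa)$. Adding the two bounds proves (a).

**Part (b).** Applying (9) to the covariance of an optimal implementation gives $\widehat K(e)\le\frac\pi2K(e)$.

Let $C,(\kappa_i)$ solve (5), and let $u_i$ be unit vectors whose Gram matrix is the correlation matrix of $C$. Both $\sum_i\kappa_i^{-1}u_iu_i^\top$ and $\sum_in^{-1}u_iu_i^\top$ are at most $I$. Therefore $C\preceq\operatorname{diag}(\kappa_i'v_i)$ for
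$$\kappa_i'=\Big(\frac{0.9}{\kappa_i}+\frac{0.1}{n}\Big)^{-1}\le\min\Big\{\frac{10\kappa_i}{9},10n\Big\}.$$
Apply Theorem 2 with these caps and $\varepsilon=1/10$. The excess bound follows from $d_G(C)\le b_G+e$. By (2),
$$\Lambda(P)\le\frac{1.1}{s^2}\sum_i\kappa_i'v_i\le\frac{11}9\widehat K(e)\le\frac{11\pi}{18}K(e)\le2K(e).\qquad\square$$

## C PROOF FOR SECTION 4

Let $T(z)=\sum_iz_i-k$, with positive and negative parts $T^+$ and $T^-$. Put $\eta=\mathbb ET^+=\mathbb ET^-$. If $\eta=0$, take $P'=P$.

Otherwise let $J(z,z')=\{i:z_i=1,z_i'=0\}$. When $T(z)>0>T(z')$, this set has at least $T^+(z)+T^-(z')$ elements. Draw $Z\sim P$ and proceed as follows.

- If $T(Z)=0$, keep $Z$.
- If $T(Z)>0$, draw $\widetilde Z$ with probabilities $P(z)T^-(z)/\eta$. Switch off a uniform subset of $J(Z,\widetilde Z)$ of size $T^+(Z)$.
- If $T(Z)<0$, draw $\widetilde Z$ with probabilities $P(z)T^+(z)/\eta$. Switch on a uniform subset of $J(\widetilde Z,Z)$ of size $T^-(Z)$.

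The result has exactly $k$ ones. The probabilities of switching $i$ off and of switching it on both equal
$$\frac1\eta\sum_{T(z)>0>T(z')}P(z)P(z')\,T^+(z)T^-(z')\,\frac{\mathbb I\{i\in J(z,z')\}}{|J(z,z')|}.$$
The marginals are therefore unchanged.

Exactly $|T(Z)|$ coordinates change. For $\|a\|_\infty\le1$, the aggregate $T_a$ thus moves by at most $|T(Z)|=|T_{\mathbf 1}|$. This gives the tail bound and, by Minkowski's inequality, $\Lambda(P')\le4\Lambda(P)$. The weight of disagreeing edges grows by at most $w_{\max}|T(Z)|$, and $\mathbb E|T|\le s\sqrt{\Lambda(P)}$.

Sample $\widetilde Z$ by rejection, accepting with probability $T^-/n$ or $T^+/n$ as appropriate. The expected number of extra draws is $\mathbb P(T\ne0)\,n/\eta$. This is at most $2n$, because $T$ is an integer and $\mathbb E|T|=2\eta$. $\square$

## D PROOFS FOR SECTION 5

### D.1 Proof of Theorem 5

Choose two distinct coordinates uniformly, and use the four subcubes they determine as blocks. Each block has size $\kappa$, so this mixture $P$ has cap $\kappa$. Every edge has $\delta_{ij}(P)=4v/m\le4p/m$.

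Let $Q\preceq2\kappa I=(n/2)I$ be the Gram matrix of unit vectors $z_x$. Their mean $\bar z$ satisfies $\|\bar z\|^2=\mathbf 1^\top Q\mathbf 1/n^2\le1/2$. Write $x^{(r)}$ for $x$ with coordinate $r$ flipped. The Fourier expansion on the cube gives
$$\sum_{r=1}^m\mathbb E_x\|z_x-z_{x^{(r)}}\|^2=4\sum_{S}|S|\,\|\hat z_S\|^2\ge4(1-\|\bar z\|^2)\ge2.$$
Some edge $ij$ therefore subtends an angle of at least $m^{-1/2}$.

Put $t=\Phi^{-1}(p)$, so that $t^2/2\le\log(1/p)\le m$. For $0\le x\le m^{-1/2}$,
$$\frac{t^2}{1+\cos x}=\frac{t^2}2\big(1+\tan^2(x/2)\big)\le\frac{t^2}2+1.$$
By (7) and (8),
$$e_{ij}(P_Q)\ge\frac{p\sqrt{\log(1/p)}}{3\pi\sqrt m}\ge\frac{\sqrt{m\log(1/p)}}{12\pi}\,\delta_{ij}(P).$$
The claim follows from $\log(4\kappa)=m\log2$ and $\log(1/v)\le2\log(1/p)$. $\square$

### D.2 Proof of Proposition 6

We use the theorem of OpenAI (2026) in the following form. Along a sequence $n\to\infty$, there are edge weights $w$ and squared Euclidean distances $\Delta_{ij}$ that obey the triangle inequality. They satisfy $n^{-2}\sum_{i,j}\Delta_{ij}=1$ and $w(\Delta):=\sum_{ij\in E}w_{ij}\Delta_{ij}>0$. Every vertex set $S$ of density $\sigma$ has cut weight
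$$w(\partial S)\ge2\sigma(1-\sigma)\,\Gamma\,w(\Delta),\qquad\Gamma=\frac{c_0\sqrt{\log n}}{(\log\log n)^3},\tag{16}$$
where $c_0>0$ is absolute. No other result of this paper depends on that preprint.

Integrating (16) over level sets shows that $n^{-2}\sum_{i,j}|f_i-f_j|\le1/\Gamma$ whenever $f$ is 1-Lipschitz for $\Delta$.

Suppose that a $\Delta$-ball $B$ of radius $1/4$ contains at least $n/2$ points, and put $f_i=\Delta(i,B)$. Since $\Delta_{ij}\le f_i+f_j+1/2$, the mean of $f$ is at least $1/4$. Since $f$ vanishes on $B$, we get $n^{-2}\sum_{i,j}|f_i-f_j|\ge1/4$. So no such ball exists once $\Gamma>4$.

The Gaussian kernel $R_{ij}=\exp(-\Delta_{ij})$ is a correlation matrix. By the preceding paragraph its row sums are at most $n(1+\exp(-1/4))/2<0.9n$, so $R\preceq\kappa I$. The inequalities $R_{jl}\ge R_{ij}R_{il}$ give $|R_{il}-R_{jl}|\le1-R_{ij}$. Hence $C=R/4$ is admissible, with $\delta_{ij}(C)=(1-R_{ij})/2\le\Delta_{ij}/2$. It follows that $\widehat D(\kappa)\le w(\Delta)/(2W)$.

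Under any implementation with cap $1.1\kappa=0.99n$, the selected fraction has
$$\mathbb E\sigma(1-\sigma)=\tfrac14-\operatorname{Var}(\sigma)\ge\tfrac1{400}.$$
By (16), $D(1.1\kappa)\ge\Gamma w(\Delta)/(200W)\ge(\Gamma/100)\widehat D(\kappa)$. $\square$

### D.3 Proof of Theorem 7

**The graph.** Let $X=\mathbb F_2^m\setminus\{0\}$, with $m$ large. A *line* is a triple $\{x,y,x+y\}$ with distinct $x,y\in X$. For $A\subseteq X$, let $\tau(A)$ be the fraction of all lines contained in $A$.

Sample $10^4\,2^m$ lines independently and uniformly. By Hoeffding's inequality and a union bound, the sampled fraction inside $A$ is at most $\tau(A)+0.01$ for every $A$, except with probability at most $2^{2^m}\exp(-2\cdot2^m)=o(1)$.

Delete each sampled line that contains a point lying on more than $10^8$ sampled lines. The expected number of other samples through a given point is at most $4\cdot10^4$. So Markov's inequality bounds the deletion probability of each sample by $0.0012$. With probability at least $0.88$, at most one percent of the samples are deleted.

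We can thus fix a multiset $\mathcal T$ of $\Theta(2^m)$ lines such that each point lies on at most $10^8$ of them, and the fraction of them inside $A$ satisfies
$$\tau_{\mathcal T}(A)\le\tau(A)+0.02\qquad\text{for all }A\subseteq X.\tag{17}$$
Let $G$ be the incidence graph between $X$ and $\mathcal T$. Give points probability $1/2$ and lines probability $1/4$. Both $n$ and $|E|$ are $\Theta(2^m)$.

**Part (a).** Draw $\xi$ uniformly from $\mathbb F_2^m$. Set $Z_x=\mathbb I\{\xi\cdot x=0\}$ for points and $Z_\ell=\prod_{x\in\ell}Z_x$ for lines. The marginals are correct. Also $Z_\ell\le Z_x$ on every edge, so the excess is zero.

Two vertices with disjoint point sets span subspaces that intersect trivially, so their decisions are independent. Each row of the correlation matrix therefore has at most $3\cdot10^8+3$ nonzero entries. This number bounds the cap.

**Part (b).** Take any implementation with $e_G\le1/50$, and let $A=\{x\in X:Z_x=1\}$. For each $\ell\in\mathcal T$,
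$$\tfrac14\le\mathbb P(\ell\subseteq A)+\sum_{x\in\ell}\mathbb P(Z_\ell=1,Z_x=0).$$
Averaging over $\mathcal T$ gives
$$\mathbb E\tau_{\mathcal T}(A)\ge\tfrac14-\tfrac32e_G\ge0.22.\tag{18}$$

Put $\hat A(\xi)=2^{-m}\sum_{x\in A}(-1)^{\xi\cdot x}$. The sum $\sum_\xi\hat A(\xi)^3$ is the probability that $x,y,x+y\in A$ for independent uniform $x,y\in\mathbb F_2^m$. Parseval's identity gives $\sum_{\xi\ne0}\hat A(\xi)^2\le1/4$. Hence, uniformly in $A$,
$$\tau(A)\le\hat A(0)^3+\tfrac14\max_{\xi\ne0}|\hat A(\xi)|+o(1).$$
The marginals give $\mathbb E\hat A(0)\le1/2$ and $|\mathbb E\hat A(\xi)|=2^{-m-1}$ for $\xi\ne0$. If every coefficient is within $1/20$ of its mean, then (17) yields
$$\tau_{\mathcal T}(A)\le0.55^3+0.0125+0.02+o(1)\le0.2.$$
By (18), this event fails with probability at least $1/40$. Some $\xi$ therefore satisfies
$$\mathbb P\big(|\hat A(\xi)-\mathbb E\hat A(\xi)|\ge1/20\big)\ge2^{-m}/40.$$
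Take $a_x=(-1)^{\xi\cdot x}$ on points and $a_\ell=0$ on lines. Then $T_a=2^m(\hat A(\xi)-\mathbb E\hat A(\xi))$, which proves the tail claim.

For an implementation certified at $\kappa$, (2) bounds $\mathbb P(|T_a|\ge cn)$ by $2\exp\{-\Omega(n/\kappa)\}$. Hence $\kappa=\Omega(n/\log n)$.

**Part (c).** Let $P_Q$ have $e_G\le1/100$, and put $\Lambda=\Lambda(P_Q)\ge1$. Let $h_i\ge0.3$ be the standard normal density at $\Phi^{-1}(p_i)$. The residual $Z_i-p_i+h_iH_i$ is a function of $H_i$ that is uncorrelated with $H_i$. Since $\mathbb E[H_j\mid H_i]=Q_{ij}H_i$, it is uncorrelated with every $H_j$. Consequently
$$\operatorname{Cov}(Z)\succeq\operatorname{diag}(h_i)\,Q\,\operatorname{diag}(h_i).$$
For a sign vector $a$, test this with the coefficients $0.3a_i/h_i\in[-1,1]$. We get $0.09\,a^\top Qa\le\Lambda n/4$. By (9), $Q\preceq\operatorname{diag}(\kappa_i)$ for some numbers with $\sum_i\kappa_i\le5\Lambda n$.

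For a large constant $M$, replace $H_i$ by a fresh independent standard normal whenever $\kappa_i>M\Lambda$. At most $5n/M$ vertices are affected. Degrees are bounded and $|E|=\Theta(n)$, so the excess rises by at most $1/100$ once $M$ is large enough.

The new latent correlation matrix is the direct sum of an identity and a principal submatrix of $Q$, and it is at most $M\Lambda I$. The new design is thus certified at $M\Lambda$ and has excess at most $1/50$. Part (b) gives $\Lambda=\Omega(n/\log n)$. $\square$
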